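# A SHORT PROOF OF THE STRONG SEMISMOOTHNESS OF THE SQUARED SMOOTHING MATRIX FUNCTION, WITH APPLICATIONS TO A SMOOTHING NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Sun and Qi showed that $\Phi(\varepsilon,X)=(\varepsilon^2I+X^2)^{1/2}$ is strongly semismooth and used this to analyze a smoothing Newton method. We give a short, self-contained proof of their semismoothness and convergence theorems. Two exact identities for the Newton remainder replace the perturbation theory of eigenvalues, eigenvectors and singular square roots, and they give an explicit bound for perturbations of any size. For a monotone, continuously differentiable semidefinite complementarity problem, we recover quadratic convergence to any accumulation point at which the Jacobian is locally Lipschitz and positive definite on the affine hull of the critical cone. For a semidefinite program with linearly independent constraints, we recover it at any strictly complementary and nondegenerate accumulation point.

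**Key words.** Matrix equations, strong semismoothness, smoothing Newton method, semidefinite complementarity problem, semidefinite programming.

**AMS subject classifications.** 49J52, 65K05, 90C22, 90C33.

## 1. Introduction

### 1.1. Motivation

Let $\mathcal S$ be a space of real symmetric block-diagonal matrices with fixed block sizes and total order $n$. Given $F:\mathcal S\to\mathcal S$, the semidefinite complementarity problem (SDCP) asks for $X\in\mathcal S$ with

$$X\succeq0,\qquad F(X)\succeq0,\qquad X\bullet F(X)=0. \tag{1.1}$$

These conditions are equivalent to $X+F(X)=|X-F(X)|$, where $|Y|=(Y^2)^{1/2}$; see [16]. The optimality conditions of a semidefinite program (SDP) can be rewritten in the same way. Smoothing methods replace the absolute value by the *squared smoothing function*

$$\Phi(\varepsilon,Y):=(\varepsilon^2I+Y^2)^{1/2} \tag{1.2}$$

and drive $\varepsilon$ to zero. For a recent method of this kind, with another smoothing function, see [8].

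Sun, Sun and Qi [15, Theorem 6.3] proved quadratic convergence of such a method for the monotone SDCP, with a definiteness condition in place of strict complementarity. The main difficulty is to show that $\Phi$ is strongly semismooth at every point $(0,X)$ [15, Theorem 2.5]. Their proof follows an outline of Chen, Qi and Tseng [3] and expands the remainder in a pair of nearby eigenbases. It imports four results:

- a Lipschitz estimate for eigenvector matrices [4, Lemma 3];
- Weyl's eigenvalue inequality;
- Tseng's expansion of the square root at a singular matrix [16, Lemma 6.2];
- the case $\varepsilon=0$ of the desired estimate, due to Sun and Sun [12, Lemma 4.12].

Other routes are available. Shapiro [11], Sun and Sun [14], and Ding, Sun, Sun and Toh [6] prove general theorems that transfer semismoothness from a function of the eigenvalues to the associated matrix function. These cover many more functions than (1.2), but they require an analysis of how the spectral decomposition varies. One can also use an embedding in the spirit of [13], since $\Phi(\varepsilon,X)$ is a diagonal block of the absolute value of $\begin{bmatrix}X&\varepsilon I\\ \varepsilon I&-X\end{bmatrix}$. This leaves the whole difficulty in the theorem of [12].

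Our proof uses none of these results. We write the Newton remainder in two exact forms. One controls the entries belonging to a pair of small eigenvalues, and the other controls all remaining entries. The case $\varepsilon=0$ is included, and directional differentiability follows from the same estimate. The nonsingularity analysis also becomes shorter. We pass to the limit in the linear equation satisfied by the Jacobian, so we need neither a formula for the B-subdifferential nor a nonsmooth chain rule.

Several ingredients have precedents. Our first identity is Euler's relation for homogeneous maps, which is used for cone projections in [1]. The second resembles the error recursion of Newton's method for the matrix square root [7, Chapter 6]. Estimating a vector through its residual and a spectral gap is a classical idea; see [5]. The elementary Lemma 2.2 is essentially part of [15, Lemma 2.3]. The plan of deducing nonsingularity from a sign inequality and a range condition is also from [15], and nonsingularity for $\varepsilon\ne0$ appears in [4]. The line search analysis, which [15] omits, is that of Qi, Sun and Zhou [9]. We prove all of these facts where they are needed. To our knowledge, the proof of Lemma 2.3 is new.

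### 1.2. Notation and organization of the paper

We write $A\bullet B=\operatorname{Trace}(AB)$ for the inner product of $\mathcal S$ and $A\circ B$ for the entrywise product. The symbol $\|\cdot\|$ denotes the Frobenius norm for matrices, and the Euclidean norm for vectors and on product spaces. The coordinate vectors are $e_1,\dots,e_n$, and $\mathcal S_+$ is the positive semidefinite cone. We put

$$Y_\pm:=(|Y|\pm Y)/2,\qquad L_A(B):=AB+BA.$$

If $A=\operatorname{diag}(a_1,\dots,a_n)$, then $L_A$ multiplies the $(i,j)$ entry by $a_i+a_j$. The Jacobian of a map $\Psi$ is $J\Psi$. Conjugation by a block-diagonal orthogonal matrix preserves $\mathcal S$ and its inner product and commutes with $\Phi$. In §2 and §3 we may therefore take any one matrix to be diagonal.

Strong semismoothness is proved in §2, and §3 contains the facts about limits of Jacobians that we need. The algorithm is analyzed in §4 and applied to the SDP in §5 and to the SDCP in §6. We conclude in §7.

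## 2. Strong semismoothness of $\Phi(\varepsilon,X)$

For a locally Lipschitz map $\Psi$, let $\partial_B\Psi(Z)$ be the set of limits of $J\Psi(Z^k)$ along sequences $Z^k\to Z$ of points of differentiability. Its convex hull is $\partial\Psi(Z)$. We use the following definition [10, 15].

**DEFINITION 2.1.** *A locally Lipschitz map $\Psi$ is strongly semismooth at $Z$ if it is directionally differentiable at $Z$ and*

$$\Psi(Z+D)-\Psi(Z)-V(D)=O(\|D\|^2)$$

*as $D\to0$, uniformly in $V\in\partial\Psi(Z+D)$.*

**LEMMA 2.2.** *Let $(\varepsilon,Y),(\tau,H)\in\mathbb R\times\mathcal S$ and $C:=\Phi(\varepsilon,Y)$.*

*(a) If $C\succ0$, then $\Phi$ is continuously differentiable near $(\varepsilon,Y)$, and $U:=J\Phi(\varepsilon,Y)(\tau,H)$ is the unique solution of*

$$L_C(U)=L_Y(H)+2\varepsilon\tau I. \tag{2.1}$$

*When $Y=\operatorname{diag}(\mu_1,\dots,\mu_n)$ and $c_i:=(\varepsilon^2+\mu_i^2)^{1/2}$, this reads*

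$$U=\Omega\circ H+\varepsilon\tau C^{-1},\qquad \Omega_{ij}:=\frac{\mu_i+\mu_j}{c_i+c_j}\in[-1,1]. \tag{2.2}$$

*(b) If $C$ is singular, then $\Phi$ is not differentiable at $(\varepsilon,Y)$.*

*(c) In either case, $\|\Phi(\varepsilon+\tau,Y+H)-\Phi(\varepsilon,Y)\|^2\le n\tau^2+\|H\|^2$.*

*Proof.* (a) Squaring is a bijection of the positive definite cone, and its derivative $L_C$ is invertible. By the inverse function theorem, the square root is continuously differentiable on that cone. Differentiating $\Phi^2=\varepsilon^2I+Y^2$ gives (2.1), and (2.2) follows.

(b) Here $\varepsilon=0$ and $Yv=0$ for some unit vector $v$. Then $v^T\Phi(t,Y)v=|t|$, which is not differentiable at $t=0$.

(c) In (2.2) we have $U_{ij}^2\le H_{ij}^2$ for $i\ne j$. The Cauchy–Schwarz inequality gives $U_{ii}^2=(\mu_iH_{ii}+\varepsilon\tau)^2/c_i^2\le H_{ii}^2+\tau^2$. Thus $\|U\|^2\le n\tau^2+\|H\|^2$, and integration along a segment proves (c) when both smoothing parameters are positive. The general case follows because $\Phi$ is even and continuous in its first argument. $\square$

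For $X\in\mathcal S$, let $g=g(X)>0$ be the smallest modulus of a nonzero eigenvalue of $X$. If $X=0$, any $g>0$ may be used. The next lemma is the heart of the paper.

**LEMMA 2.3.** *Let $X,H\in\mathcal S$ and $\tau\in\mathbb R$. Put $Y:=X+H$ and suppose that $C:=\Phi(\tau,Y)\succ0$. Then*

$$R:=C-|X|-J\Phi(\tau,Y)(\tau,H)$$

*satisfies $\|R\|\le 9r^2/g$, where $r^2:=n\tau^2+\|H\|^2$.*

*Proof.* By (2.1), $J\Phi(\tau,Y)(\tau,Y)=C$. Hence

$$R=J\Phi(\tau,Y)(0,X)-|X|. \tag{2.3}$$

Apply $L_C$, and use (2.1) and the identity $L_A(B)=A^2+B^2-(A-B)^2$. Since $|X|^2=X^2$ and $C^2=Y^2+\tau^2I$, we obtain

$$L_C(R)=L_Y(X)-L_C(|X|)=(C-|X|)^2-H^2-\tau^2I. \tag{2.4}$$

Take $Y=\operatorname{diag}(\mu_1,\dots,\mu_n)$, so that $C=\operatorname{diag}(c_1,\dots,c_n)$ with $c_i\ge|\mu_i|$. Let $\beta:=\{i:|\mu_i|\le g/2\}$.

*Entries outside $\beta\times\beta$.* Lemma 2.2(c) gives $\|C-|X|\|\le r$, so $\|L_C(R)\|\le2r^2$ by (2.4). The operator $L_C$ multiplies each of these entries by $c_i+c_j>g/2$. Therefore

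$$\sum_{(i,j)\notin\beta\times\beta}R_{ij}^2\le16r^4/g^2.$$

*Entries in $\beta\times\beta$.* Write $X=P\operatorname{diag}(\lambda_1,\dots,\lambda_n)P^T$ with any orthogonal $P$ that diagonalizes $X$. Each $\lambda_k$ is zero or has modulus at least $g$. Hence

$$|\lambda_k|\le\lambda_k^2/g\qquad\text{and}\qquad|\lambda_k|\le2|\lambda_k-\mu_i|\quad(i\in\beta).$$

The second inequality gives $\|Xe_i\|\le2\|(X-\mu_iI)e_i\|=2\|He_i\|$ for $i\in\beta$. By (2.3) and (2.2), $R=\Omega\circ X-|X|$. The first inequality and the Cauchy–Schwarz inequality now give, for $i,j\in\beta$,

$$|R_{ij}|\le2\sum_k|\lambda_k|\,|P_{ik}P_{jk}|\le\frac2g\|Xe_i\|\,\|Xe_j\|\le\frac8g\|He_i\|\,\|He_j\|.$$

The squares of these entries sum to at most $64\|H\|^4/g^2$.

Adding the two parts gives $\|R\|^2\le80r^4/g^2$. $\square$

We can now prove [15, Theorem 2.5] with an explicit constant.

**THEOREM 2.4.** *For every $X\in\mathcal S$, the function $\Phi$ is strongly semismooth at $(0,X)$. Moreover, for all $(\tau,H)\in\mathbb R\times\mathcal S$ and all $V\in\partial\Phi(\tau,X+H)$,*

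$$\|\Phi(\tau,X+H)-\Phi(0,X)-V(\tau,H)\|\le\frac{9}{g(X)}\big(n\tau^2+\|H\|^2\big). \tag{2.5}$$

*Proof.* By Lemmas 2.2 and 2.3, $\Phi$ is Lipschitz and (2.5) holds for the Jacobian wherever it exists. The inequality is preserved by limits and by convex combinations, so it holds in general.

It remains to prove directional differentiability. Fix $(\tau,H)$ and put

$$Q(t):=[\Phi(t\tau,X+tH)-|X|]/t,\qquad t>0.$$

If $\tau\ne0$, then $-t^2Q'(t)$ is the remainder of Lemma 2.3 for the increment $(t\tau,tH)$. Thus $\|Q'(t)\|\le9r^2/g$, and

$$\|Q(t)-Q(s)\|\le 9r^2|t-s|/g,\qquad s,t>0.$$

By continuity in $\tau$, this also holds for $\tau=0$. Hence $Q(t)$ converges as $t\downarrow0$. $\square$

The order $1/g$ of the constant cannot be improved. For $n=1$, $X=g$, $\tau=0$ and $H=-2g$, the left side of (2.5) equals $\|H\|^2/(2g)$.

## 3. Properties of the B-subdifferential of $\Phi$

The critical cone at $Y\in\mathcal S$ consists of the matrices that are tangent to $\mathcal S_+$ at $Y_+$ and orthogonal to $Y_-$. We denote its affine hull by $\mathcal L(Y;\mathcal S_+)$. For $Y=\operatorname{diag}(\mu_1,\dots,\mu_n)$ it has the standard description

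$$\mathcal L(Y;\mathcal S_+)=\{H\in\mathcal S: H_{ij}=0\text{ whenever }\mu_i<0\text{ and }\mu_j\le0\}. \tag{3.1}$$

Indeed, $H$ is tangent exactly when its principal submatrix on $\{i:\mu_i\le0\}$ is positive semidefinite [2]. Orthogonality to $Y_-$ then says that the rows of this submatrix with $\mu_i<0$ vanish. Taking the linear span gives (3.1).

In both applications, a null vector of a Jacobian, or of a limit of Jacobians, leads to equation (3.2) below.

**PROPOSITION 3.1.** *Let $V\in\partial_B\Phi(\varepsilon,Y)$, and let $H,T\in\mathcal S$ satisfy*

$$H+T=V(0,H-T). \tag{3.2}$$

*(a) We have $H\bullet T\le0$. If $\varepsilon\neq0$, equality holds only for $H=T=0$.*

*(b) If $\varepsilon=0$, then $H\in\mathcal L(Y;\mathcal S_+)$.*

*(c) If $\varepsilon=0$ and $Y$ is nonsingular, then $Y_+T+HY_-=0$.*

*Proof.* For every $W\in\mathcal S$,

$$\|V(0,W)\|\le\|W\|\qquad\text{and}\qquad L_{\Phi(\varepsilon,Y)}(V(0,W))=L_Y(W). \tag{3.3}$$

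Both relations hold for Jacobians by Lemma 2.2, and both pass to the limit.

The first relation gives $4H\bullet T=\|H+T\|^2-\|H-T\|^2\le0$. If $\varepsilon\ne0$, then $V=J\Phi(\varepsilon,Y)$ and all $|\Omega_{ij}|<1$ in (2.2). Equality then forces $H-T=0$, and so $H+T=0$ by (3.2). This proves (a).

For $\varepsilon=0$, the second relation gives $L_{|Y|}(H+T)=L_Y(H-T)$, that is, $L_{Y_-}(H)+L_{Y_+}(T)=0$. Take $Y$ diagonal and write $\mu_i^\pm$ for the diagonal entries of $Y_\pm$. Then

$$(\mu_i^-+\mu_j^-)H_{ij}+(\mu_i^++\mu_j^+)T_{ij}=0. \tag{3.4}$$

If $\mu_i<0$ and $\mu_j\le0$, this says that $H_{ij}=0$, which proves (b).

For (c) we must show that $\mu_i^+T_{ij}+\mu_j^-H_{ij}=0$. If $\mu_i$ and $\mu_j$ have the same sign, this is a multiple of (3.4). If $\mu_i>0>\mu_j$, it is (3.4) itself. If $\mu_i<0<\mu_j$, both coefficients vanish. $\square$

## 4. The squared smoothing Newton method

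Let $\mathcal X$ be a Euclidean space. Let $G:\mathbb R\times\mathcal X\to\mathcal X$ be continuous, and continuously differentiable where $\varepsilon\ne0$. For $Z=(\varepsilon,X)$ put

$$E(Z):=(\varepsilon,G(Z)),\qquad\phi(Z):=\|E(Z)\|^2.$$

Fix $\bar\varepsilon>0$ and $\eta\in(0,1)$ with $\kappa:=1-\eta\bar\varepsilon>0$, and define

$$\bar Z:=(\bar\varepsilon,0),\qquad\theta(Z):=\eta\min\{1,\phi(Z)\},\qquad\mathcal N:=\{Z:\varepsilon\ge\theta(Z)\bar\varepsilon\}.$$

Where $JE(Z)$ exists and is nonsingular, the search direction is

$$D(Z):=JE(Z)^{-1}\big(\theta(Z)\bar Z-E(Z)\big).$$

The method of [9, 15] is the following.

**ALGORITHM 4.1.**

*Step 0.* Choose $\delta\in(0,1)$, $\sigma\in(0,1/2)$ and $X^0\in\mathcal X$. Set $Z^0:=(\bar\varepsilon,X^0)$ and $k:=0$.

*Step 1.* Stop if $E(Z^k)=0$.

*Step 2.* Let $t_k$ be the largest $t\in\{1,\delta,\delta^2,\dots\}$ for which $Z=Z^k$ satisfies

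$$\phi(Z+tD(Z))\le(1-2\sigma\kappa t)\,\phi(Z). \tag{4.1}$$

*Step 3.* Set $Z^{k+1}:=Z^k+t_kD(Z^k)$, increase $k$ by one, and return to Step 1.

**THEOREM 4.2.** *Suppose that $JE$ is nonsingular at every iterate, and every accumulation point of the iterates, that lies in $\mathcal N$ and has $\varepsilon>0$. Then Algorithm 4.1 generates an infinite sequence in $\mathcal N$, and $E$ vanishes at each of its accumulation points.*

*Suppose further that an accumulation point $Z^*$ satisfies the following conditions.*

*(A) $E$ is Lipschitz near $Z^*$, and $E(Z)-E(Z^*)-JE(Z)(Z-Z^*)=O(\|Z-Z^*\|^2)$ as $Z\to Z^*$ with $\varepsilon>0$.*

*(B) Every limit of $JE(Z)$ along a sequence $Z\to Z^*$ with $\varepsilon>0$ is nonsingular.*

*Then $Z^k\to Z^*$, and*

$$\|Z^{k+1}-Z^*\|=O(\|Z^k-Z^*\|^2),\qquad\varepsilon^{k+1}=O\big((\varepsilon^k)^2\big). \tag{4.2}$$

*Proof.* Suppose that $\varepsilon>0$ and $JE(Z)$ is nonsingular. Both $\varepsilon$ and $\min\{1,\phi(Z)\}$ are at most $\phi(Z)^{1/2}$, so

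$$J\phi(Z)(D(Z))=2\varepsilon\theta(Z)\bar\varepsilon-2\phi(Z)\le-2\kappa\phi(Z)<0.$$

Hence (4.1) holds strictly for all small $t>0$.

Clearly $Z^0\in\mathcal N$. If $Z^k\in\mathcal N$ and $\varepsilon^k>0$, then $t_k$ exists, $\phi$ decreases, and

$$\varepsilon^{k+1}=(1-t_k)\varepsilon^k+t_k\theta(Z^k)\bar\varepsilon\ \ge\ \theta(Z^k)\bar\varepsilon\ \ge\ \theta(Z^{k+1})\bar\varepsilon. \tag{4.3}$$

Thus $Z^{k+1}\in\mathcal N$, and $\varepsilon^{k+1}>0$ because $\theta(Z^k)>0$. By induction the sequence is infinite.

Let $Z^*$ be an accumulation point. Then $Z^*\in\mathcal N$ and $\phi(Z^k)\downarrow\phi(Z^*)$. Suppose that $\phi(Z^*)>0$. Then $\varepsilon^*>0$, so $D$ is continuous near $Z^*$. Some fixed $t=\delta^l$ satisfies (4.1) strictly at $Z^*$, and hence throughout a neighborhood of $Z^*$. It follows that $\phi(Z^{k+1})\le(1-2\sigma\kappa\delta^l)\phi(Z^k)$ infinitely often. This forces $\phi(Z^k)\to0$, a contradiction. Therefore $E(Z^*)=0$.

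Now assume (A) and (B). Consider $Z$ near $Z^*$ with $\varepsilon>0$, and put $d:=\|Z-Z^*\|$. The Jacobians $JE(Z)$ are bounded, so by (B) their inverses exist and are bounded. By (A),

$$JE(Z)^{-1}E(Z)=Z-Z^*+O(d^2).$$

In particular, $d=O(\|E(Z)\|)$. Since $\theta(Z)\le\phi(Z)=O(d^2)$, we obtain

$$Z+D(Z)-Z^*=O(d^2),\qquad\phi(Z+D(Z))=O(d^4)=O(\phi(Z)^2). \tag{4.4}$$

In a small enough ball about $Z^*$, the step $t=1$ therefore satisfies (4.1) and at least halves the distance to $Z^*$. The iterates enter this ball, so they stay in it and converge quadratically. Finally, (4.3) gives $\varepsilon^{k+1}=\eta\bar\varepsilon\,\phi(Z^k)$ for all large $k$. The second estimate in (4.4) now yields $\varepsilon^{k+1}=O((\varepsilon^k)^2)$. $\square$

Conditions (A) and (B) hold if $E$ is strongly semismooth at $Z^*$ and all elements of $\partial_BE(Z^*)$ are nonsingular. Thus Theorem 4.2 contains [15, Theorem 4.2]. Our conditions involve derivatives only at points with $\varepsilon>0$, where the ordinary chain rule applies.

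## 5. Application to the SDP

Let $A_1,\dots,A_p\in\mathcal S$ be linearly independent, and let $A_0\in\mathcal S$ and $b\in\mathbb R^p$. Put $\mathcal A(X):=(A_i\bullet X)_{i=1}^p$ and $\mathcal A^*(y):=\sum_{i=1}^py_iA_i$. For the problem of minimizing $A_0\bullet X$ subject to $\mathcal A(X)=b$ and $X\succeq0$, the smoothed optimality conditions are given by

$$G(\varepsilon,X,y,S):=\begin{bmatrix}\mathcal A(X)-b\\ \mathcal A^*(y)+S-A_0\\ [X+S-\Phi(\varepsilon,X-S)]/2\end{bmatrix}. \tag{5.1}$$

As in [15], a zero $(0,X^*,y^*,S^*)$ of $E$ is *strictly complementary* if $X^*+S^*\succ0$. It is *nondegenerate* if

$$\mathcal A(H)=0,\qquad\mathcal A^*(z)+T=0,\qquad X^*T+HS^*=0$$

together imply $H=T=0$. The next result comprises Theorems 5.2 and 5.4 of [15].

**THEOREM 5.1.** *Let $A_1,\dots,A_p$ be linearly independent. Algorithm 4.1 applied to (5.1) generates an infinite sequence, and $E$ vanishes at each of its accumulation points. If an accumulation point $Z^*$ is strictly complementary and nondegenerate, then $Z^k\to Z^*$ and (4.2) holds.*

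*Proof.* Suppose that $\Phi(\varepsilon,X-S)\succ0$, and let $(\tau,H,z,T)$ be a null vector of $JE(\varepsilon,X,y,S)$. Then $\tau=0$, $\mathcal A(H)=0$, $T=-\mathcal A^*(z)$, and (3.2) holds with $V=J\Phi(\varepsilon,X-S)$. In particular, $H\bullet T=0$.

If $\varepsilon>0$, Proposition 3.1(a) gives $H=T=0$, and then $z=0$ by linear independence. So the first part of Theorem 4.2 applies.

At $Z^*$, put $Y:=X^*-S^*$. Then $|Y|=X^*+S^*\succ0$, so $Y_+=X^*$, $Y_-=S^*$, and $E$ is continuously differentiable near $Z^*$. For a null vector of $JE(Z^*)$, Proposition 3.1(c) gives $X^*T+HS^*=0$. Nondegeneracy yields $H=T=0$, and again $z=0$. This proves (B). Condition (A) follows from Lemmas 2.2(c) and 2.3, since $E$ is affine apart from the term $\Phi(\varepsilon,X-S)$. $\square$

## 6. Application to the SDCP

For problem (1.1) we take

$$G(\varepsilon,X):=\big[X+F(X)-\Phi(\varepsilon,X-F(X))\big]/2. \tag{6.1}$$

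Definiteness of $JF(X)$ refers to the quadratic form $H\mapsto H\bullet JF(X)(H)$. The operator need not be self-adjoint. The following is [15, Theorem 6.3].

**THEOREM 6.1.** *Let $F:\mathcal S\to\mathcal S$ be continuously differentiable, with $JF(X)$ positive semidefinite for all $X$. Algorithm 4.1 applied to (6.1) generates an infinite sequence, and $E$ vanishes at each of its accumulation points.*

*Let $Z^*=(0,X^*)$ be such a point. If $JF$ is Lipschitz near $X^*$ and $JF(X^*)$ is positive definite on $\mathcal L(X^*-F(X^*);\mathcal S_+)$, then $Z^k\to Z^*$, and*

$$\|Z^{k+1}-Z^*\|=O(\|Z^k-Z^*\|^2),\qquad\varepsilon^{k+1}=O\big((\varepsilon^k)^2\big).$$

*Proof.* Put $M(Z):=(\varepsilon,X-F(X))$. For $\varepsilon>0$, the chain rule gives

$$JE(Z)(\tau,H)=\big(\tau,\ [H+T-V(\tau,H-T)]/2\big), \tag{6.2}$$

where $T=JF(X)(H)$ and $V=J\Phi(M(Z))$. A null vector has $\tau=0$ and satisfies (3.2). Since $H\bullet T\ge0$, Proposition 3.1(a) gives $H=0$. So the first part of Theorem 4.2 applies.

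To verify (B), take a limit of the operators (6.2) as $Z\to Z^*$. The operators $V$ are bounded, so we may assume that they converge. The limit again has the form (6.2), now with $T=JF(X^*)(H)$ and $V\in\partial_B\Phi(M(Z^*))$. For a null vector we have $\tau=0$, and Proposition 3.1(a) and (b) give

$$H\bullet JF(X^*)(H)\le0,\qquad H\in\mathcal L(X^*-F(X^*);\mathcal S_+).$$

Hence $H=0$.

To verify (A), note that $E$ is locally Lipschitz by Lemma 2.2(c). Let $\varepsilon>0$ and $d:=\|Z-Z^*\|$. Since $JF$ is Lipschitz near $X^*$,

$$F(X)-F(X^*)=JF(X)(X-X^*)+O(d^2).$$

Consequently $M(Z)-M(Z^*)=JM(Z)(Z-Z^*)+O(d^2)$. Lemma 2.3 and the boundedness of $J\Phi$ now give

$$\begin{aligned}\Phi(M(Z))-\Phi(M(Z^*))&=J\Phi(M(Z))\big(M(Z)-M(Z^*)\big)+O(d^2)\\&=J(\Phi\circ M)(Z)(Z-Z^*)+O(d^2),\end{aligned}$$

where $\Phi\circ M$ denotes the composite map. Substituting the expansions of $F$ and $\Phi\circ M$ into (6.1) proves (A). Theorem 4.2 completes the proof. $\square$

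## 7. Conclusions

We have proved the semismoothness and convergence theorems of [15] under their original hypotheses. The strong semismoothness of $\Phi$ comes from the identities (2.3) and (2.4), and the nonsingularity statements come from the two relations (3.3). The explicit formulas in [15] for the directional derivative and the B-subdifferential are not needed, and we have not rederived them. The proof also yields the global bound (2.5), which depends on $X$ only through the smallest modulus of its nonzero eigenvalues.

The argument uses the homogeneity of $\Phi$ and the fact that $\Phi^2$ is quadratic. It therefore does not replace the general theory of [3, 6, 11, 14] for other spectral functions.
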